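# A Short Convergence Proof for the Augmented Lagrangian Multiplier Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-wise safety constraints in reinforcement learning (RL) lead to Lagrange multipliers that are functions of the state. Zhang, Yang, Lyu, Li, and Zhang learn them with the augmented Lagrangian multiplier network (ALaM). Their convergence result says that the multipliers converge weakly to a dual solution and that all weak cluster points of the policies are optimal. Their proof uses maximal monotone operators and a limit passage in the Karush–Kuhn–Tucker (KKT) conditions. We derive both conclusions from one elementary inequality, whose error term is controlled by substituting the two neighboring multipliers into it. The only results quoted are two basic facts about weak convergence. We also show that the existence of a dual solution, used tacitly in the original proof, is indispensable for the multiplier theorem and unnecessary for the policy theorem.

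## I. Introduction

A safe controller must respect its constraints from every initial state, and a bound on average cost does not ensure this. Lagrangian methods for state-wise safety therefore attach a multiplier to each state [1]. ALaM [2] stabilizes the training of this multiplier function by a quadratic penalty and regression toward a dual target. Its guarantee has two parts: weak convergence of the multipliers [2, Theorem 1] and optimality of the weak cluster points of the policies [2, Theorem 2].

With the exact updates analyzed in [2], ALaM is the Hestenes–Powell method of multipliers, whose convex theory is due to Rockafellar [3]. The usual analysis identifies it with the proximal point algorithm on the dual problem [4], [5], and [2] follows this route. Energy arguments avoid operator theory; see [6, Appendix A] and [7] for closely related methods. However, they start from a saddle point. To use them here, one must assume a dual solution and first prove primal solvability and strong duality.

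Other analyses dispense with a dual solution. Frick and Scherzer [8], summarized in [9], treat linear equality constraints through Fenchel duality and an estimate of Güler [10]. Tan [11] treats differentiable, strongly convex objectives with a linear constraint map. Dolgopolik [12] reduces convergence to asymptotic conditions on the residual and the penalty term, which must then be verified. The work closest in scope is that of Andrews, Carpentier, and Taylor [13]. It covers convex constraints in Hilbert space, including inexact steps and infeasible problems, by means of a minimax theorem and the conjugate of the dual function.

This paper gives a direct proof of both theorems of [2]. Its contributions are the following.

- We reduce both theorems to the vanishing of one inner product, which we prove by two substitutions and the Cauchy–Schwarz inequality. No subdifferential, resolvent, conjugate, minimax theorem, or KKT system is used.
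- The policy theorem no longer depends on the multiplier theorem. It holds for every feasible problem, and primal solvability and strong duality come out of its proof.
- An example shows that the multiplier theorem needs a dual solution as a hypothesis. We prove each theorem in every case in which its conclusion can hold.

The ingredients have classical sources. Lemma 1 is a form of the basic inequality of the method of multipliers [4], [7]. Monotonicity of the residuals and square-root estimates for them appear in [8], [10], [13]. Theorem 1 ends with the standard Fejér–Opial argument [14]. The simplification lies in how these steps are obtained and combined, and all of them are proved below.

## II. Preliminaries

### A. Safe reinforcement learning problem

Let $\mathcal X$ be a compact state space with initial distribution $\mu$, and let $\mathcal A\subset\mathbb R^m$ be a compact convex action space. Write $H=L^2(\mathcal X,\mu)$ and $H_+=\{\lambda\in H:\lambda\ge0\}$. As the $L^2$ setting of [2] requires, inequalities between functions are understood $\mu$-almost everywhere.

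The policy space $\Pi$ consists of the elements of $L^2(\mathcal X,\mu;\mathbb R^m)$ with values in $\mathcal A$. It is bounded and convex. It is also closed, since an $L^2$-convergent sequence has an almost everywhere convergent subsequence.

A policy $\pi$ has a return $J(\pi)\in\mathbb R$ and a feasibility function $F^\pi\in H$. The latter is nonpositive exactly at those states whose trajectories satisfy the safety condition $h(x_t)\le0$ for all $t$. The problem is

$$
\max_{\pi\in\Pi}J(\pi)\quad\text{s.t.}\quad F^\pi\le0. \tag{1}
$$

### B. Dual problem

Define

$$
L(\pi,\lambda)=-J(\pi)+\langle\lambda,F^\pi\rangle,\qquad
d(\lambda)=\inf_{\pi\in\Pi}L(\pi,\lambda),\qquad
d^\star=\sup_{\lambda\in H_+}d(\lambda).
$$

The set of dual solutions is $\Omega^\star=\{\lambda\in H_+:d(\lambda)=d^\star\}$. If $\pi$ is feasible and $\lambda\in H_+$, then $d(\lambda)\le L(\pi,\lambda)\le-J(\pi)$. Hence

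$$
d^\star\le-J(\pi)\quad\text{for every feasible }\pi. \tag{2}
$$

Thus $d^\star<\infty$ if (1) is feasible. The same is true if $\Omega^\star\ne\emptyset$, because $d$ never equals $+\infty$.

### C. Weak convergence

We quote two facts about Hilbert spaces [15, Theorems 3.18 and 3.7].

- **(F1)** Every bounded sequence has a weakly convergent subsequence.
- **(F2)** Every closed convex set is weakly closed.

A *weak cluster point* means the weak limit of a subsequence.

## III. Residual form of ALaM

### A. Policy update

The primal step of ALaM minimizes the augmented Lagrangian jointly over the policy and a slack function $p\ge0$ [2, Section III-B]. We keep the slack and write the step in terms of the residual $u=F^\pi+p$. With $C=\{(\pi,u)\in\Pi\times H:u\ge F^\pi\}$, it reads

$$
(\pi^{k+1},u^{k+1})\in\operatorname*{argmin}_{(\pi,u)\in C}
\Big\{-J(\pi)+\langle\lambda^k,u\rangle+\frac{\rho^k}{2}\|u\|^2\Big\}. \tag{3}
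$$

For fixed $\pi$, pointwise minimization gives $u=\max\{F^\pi,-\lambda^k/\rho^k\}$. Substituting this value yields the function $L(\pi,\lambda^k,\rho^k)$ of [2, Section IV], so the two forms of the policy step agree.

### B. Multiplier and penalty updates

Starting from $\lambda^0\in H$, the multiplier step is

$$
\lambda^{k+1}=\max\{0,\lambda^k+\rho^kF^{\pi^{k+1}}\}=\lambda^k+\rho^ku^{k+1}. \tag{4}
$$

In particular, $\lambda^k\in H_+$ for $k\ge1$. The penalty factor either stays fixed or becomes $\min\{\sigma\rho^k,\rho_{\max}\}$, where $\sigma>1$. We use only the resulting bounds

$$
0<\rho_-\le\rho^k\le\rho_+<\infty,
$$

where $\rho_-$ and $\rho_+$ are the smaller and the larger of $\rho^0$ and $\rho_{\max}$.

## IV. Convergence analysis

Fix any sequence satisfying (3) and (4). The following assumption is in force throughout.

**Assumption 1.**

1. The maps $J:\Pi\to\mathbb R$ and $\pi\mapsto F^\pi\in H$ are continuous in the norm topologies.
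2. $J$ is concave, and $\pi\mapsto F^\pi$ is pointwise convex.

These conditions follow from those of [2]. The strong continuity assumed there implies the first condition, whether it is read as norm-to-norm or as weak-to-norm continuity. The boundedness assumed there is not needed.

The first lemma gives the inequality on which everything rests.

**Lemma 1.** *For every $k\ge1$ and $\lambda\in H_+$,*

$$
d(\lambda)\le L(\pi^k,\lambda)\le d(\lambda^k)+\langle\lambda-\lambda^k,u^k\rangle. \tag{5}
$$

*In particular, $d(\lambda^k)$ is finite.*

*Proof.* Let $\pi\in\Pi$ and $0<t\le1$. The set $C$ is convex, so the point $(1-t)(\pi^k,u^k)+t(\pi,F^\pi)$ competes with $(\pi^k,u^k)$ in (3). Compare the two objective values and divide by $t$. Concavity of $J$ and the identity $\lambda^{k-1}+\rho^{k-1}u^k=\lambda^k$ give

$$
0\le J(\pi^k)-J(\pi)+\langle\lambda^k,F^\pi-u^k\rangle+\frac{t\rho^{k-1}}{2}\|F^\pi-u^k\|^2 .
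$$

Letting $t\downarrow0$ and taking the infimum over $\pi$, we get $-J(\pi^k)\le d(\lambda^k)-\langle\lambda^k,u^k\rangle$. Adding $\langle\lambda,F^{\pi^k}\rangle\le\langle\lambda,u^k\rangle$ proves the second inequality in (5). The first holds by the definition of $d$. ∎

The error term in (5) vanishes even if the multipliers are unbounded, because the residuals decay faster than the multipliers can grow.

**Lemma 2.** *If $d^\star<\infty$, then $\langle\lambda-\lambda^k,u^k\rangle\to0$ for every $\lambda\in H$.*

*Proof.* For $k\ge1$, use (5) at index $k+1$ with $\lambda=\lambda^k$, and at index $k$ with $\lambda=\lambda^{k+1}$. By (4),

$$
\rho^k\|u^{k+1}\|^2\le d(\lambda^{k+1})-d(\lambda^k)\le\rho^k\langle u^{k+1},u^k\rangle. \tag{6}
$$

The left inequality telescopes, and $d(\lambda^k)\le d^\star$, so $S=\sum_{j\ge1}\|u^j\|^2$ is finite. The outer terms and Cauchy–Schwarz give $\|u^{k+1}\|\le\|u^k\|$. Therefore

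$$
k\|u^k\|^2\le2\sum_{j>k/2}\|u^j\|^2\to0 .
$$

By (4) and Cauchy–Schwarz again,

$$
\|\lambda^k-\lambda^0\|\le\rho_+\sum_{j=1}^k\|u^j\|\le\rho_+\sqrt{kS}.
$$

Hence $\|\lambda-\lambda^k\|\,\|u^k\|=O(k^{1/2})\cdot o(k^{-1/2})\to0$. ∎

We can now prove the multiplier theorem. Its hypothesis $\Omega^\star\neq\emptyset$ is not displayed in [2], but the proof there selects an element of $\Omega^\star$. Section V-A shows that it cannot be omitted.

**Theorem 1.** *If $\Omega^\star\ne\emptyset$, then $\lambda^k$ converges weakly to an element of $\Omega^\star$.*

*Proof.* For any $\hat\lambda\in\Omega^\star$, inequality (5) gives

$$
0\le d^\star-d(\lambda^k)\le\langle\hat\lambda-\lambda^k,u^k\rangle. \tag{7}
$$

Since $\hat\lambda-\lambda^{k-1}=(\hat\lambda-\lambda^k)+\rho^{k-1}u^k$, expanding the square shows that $\|\hat\lambda-\lambda^k\|\le\|\hat\lambda-\lambda^{k-1}\|$. Thus these distances converge, and $\{\lambda^k\}$ is bounded.

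By (7) and Lemma 2, $d(\lambda^k)\to d^\star$. If $\lambda^{k_j}\rightharpoonup a$, then $a\in H_+$ by (F2), and for every $\pi\in\Pi$,

$$
L(\pi,a)=\lim_jL(\pi,\lambda^{k_j})\ge\lim_jd(\lambda^{k_j})=d^\star .
$$

So every weak cluster point lies in $\Omega^\star$. For two such points $a$ and $b$, the sequence

$$
2\langle\lambda^k,a-b\rangle=\|\lambda^k-b\|^2-\|\lambda^k-a\|^2+\|a\|^2-\|b\|^2
$$

therefore converges. Its limit equals both $2\langle a,a-b\rangle$ and $2\langle b,a-b\rangle$, so $a=b$. By (F1), a bounded sequence with only one weak cluster point converges weakly to it. ∎

The policy theorem follows from the same two lemmas, without Theorem 1.

**Theorem 2.** *Suppose that $d^\star<\infty$, as is the case if (1) is feasible or if $\Omega^\star\ne\emptyset$. Then $\{\pi^k\}$ has a weak cluster point. Every such point $\bar\pi$ is feasible and globally optimal for (1), and $-J(\bar\pi)=d^\star$.*

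*Proof.* Cluster points exist by (F1). For $\lambda\in H_+$ and $\varepsilon>0$, the set $\{\pi\in\Pi:L(\pi,\lambda)\le d^\star+\varepsilon\}$ is closed and convex. By Lemmas 1 and 2 it contains $\pi^k$ for all large $k$, so by (F2) it contains $\bar\pi$. Thus $\bar\pi\in\Pi$, and $L(\bar\pi,\lambda)\le d^\star$ for all $\lambda\in H_+$. The choice $\lambda=t\max\{F^{\bar\pi},0\}$ gives

$$
-J(\bar\pi)+t\,\|\max\{F^{\bar\pi},0\}\|^2\le d^\star\qquad\text{for all }t\ge0.
$$

Letting $t\to\infty$ shows that $F^{\bar\pi}\le0$. Taking $t=0$ and using (2) shows that $-J(\bar\pi)=d^\star$ and that no feasible policy has a larger return. ∎

## V. Example and comparison

### A. Necessity of the hypotheses

The conclusion of Theorem 1 implies $\Omega^\star\ne\emptyset$, and that of Theorem 2 implies feasibility. Neither hypothesis can therefore be weakened. The following process satisfies all the stated assumptions of [2] and is feasible, yet it has no dual solution.

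Let $\mathcal X=\{-1\}\cup[0,1]$ and $\mathcal A=[0,1]$, with discount factor $\gamma=1/2$ and $\mu$ the point mass at $-1$. At state $-1$, action $a$ earns reward $a$ and leads to state $a$. Every other state earns nothing and leads to state $0$. Put

$$
h(x)=2\max\{x,0\}^2,\qquad F^\pi(x)=\sum_{t\ge0}\gamma^th(x_t),\quad x_0=x.
$$

Since $h\ge0$, we have $F^\pi(x)\le0$ exactly when the trajectory from $x$ is safe. Moreover, $F^\pi$ is the fixed point of the monotone $\gamma$-contraction $(\mathcal T^\pi F)(x)=h(x)+\gamma F(x_1)$. It is thus a feasibility function in the sense of [2, Definition 1].

Writing $a=\pi(-1)$ identifies $\Pi$ with $[0,1]$ and $H$ with $\mathbb R$, and gives $J(\pi)=a$ and $F^\pi=a^2$. Boundedness, continuity, and convexity all hold, and $a=0$ is feasible. However, $d(0)=-1$, and for $\lambda>0$,

$$
-\frac1{4\lambda}\le d(\lambda)=\min_{0\le a\le1}(\lambda a^2-a)<0 .
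$$

So $d^\star=0$ is not attained. Theorem 2 applies to this process, while the proof in [2] and proofs that start from a saddle point do not.

### B. Comparison with earlier proofs

Table I lists what each approach uses beyond basic facts about weak convergence.

**Table I. Ingredients of the convergence proofs**

| Approach | Dual solution needed for primal convergence | Further ingredients |
|---|---|---|
| Original proof [2] | Yes | Subdifferential calculus, maximal monotonicity of subdifferentials and normal cones, Minty's theorem, KKT conditions |
| Energy arguments [6], [7] | Yes | Primal solvability and strong duality, supplied in advance |
| Linear equality constraints [8], [9] | No | Fenchel duality, proximal point identification, Güler's estimate |
| General convex constraints [13] | No | Minimax theorem, proximal point identification, conjugate of the dual function |
| This paper | No | Inequality (5) and its two instances (6) |

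The comparison concerns the exact iteration analyzed in [2]. Several of the other works also allow noisy data, inexact steps, or infeasibility, which we do not treat.

## VI. Conclusion

Both convergence theorems for ALaM follow from inequality (5). At the neighboring multipliers, it forces its own error term to vanish. At a dual solution, it gives weak convergence of the multipliers. At multiples of the limiting constraint violation, it gives feasibility and optimality of the limiting policy, whether or not a dual solution exists.
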